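# Block Momentum Can Implement Every Increasing Spectral Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block momentum has been observed to improve the test accuracy of distributed training by model averaging. We determine which implicit regularizers it can create, for label-type noise and small step sizes. Every stable linear momentum rule at the meta level moves the model along the manifold of minimizers by the gradient flow of $\operatorname{tr}\varphi(\nabla^2F)$, for an explicit increasing function $\varphi$. Momentum at the learner level leaves this flow unchanged. Our main result is the converse: up to scale and arbitrarily small error, every increasing $C^1$ function $\varphi$ arises from some rule. A memory of $m$ rounds approximates Lipschitz profiles $\varphi'$ at the optimal rate $\Theta(1/m)$. On a deep diagonal network with $d$ features, a designed rule finds the relevant feature from slightly more than $\log d$ samples. From the same starting point, SGD, K-step averaging and the standard momentum rules need $d^{\Omega(1)}$ samples.

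## I. Introduction

Large neural networks are often trained by $P$ learners that each take $K$ stochastic gradient steps and then average their models. This method is called K-AVG or Local SGD [1]. Applying momentum to the averaged displacement gives block momentum, which is used in BMUF [2], SlowMo [3], M-AVG [4] and DiLoCo [5]. Its convergence and stability are studied in [3], [4], [6], [7].

Cong and Liu [4] report that M-AVG reaches better validation accuracy than K-AVG, and that the best momentum grows with $P$. They leave the analysis of momentum at both levels open. Bounds on the gradient norm cannot explain better validation accuracy, because they do not distinguish between minimizers.

A separate line of work studies which minimizer is selected. With label noise and a small step size, SGD decreases the trace of the Hessian [8], [9], [10]. Wang et al. [11] show that ordinary momentum gives the same limit. Closest to this paper, Gu et al. [12] derive the limit for K-AVG without momentum. Other measures of sharpness have been obtained by changing the preconditioner [13] or by perturbing the objective explicitly [14].

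We show that linear momentum at the meta level is already enough to produce any increasing spectral measure of sharpness. Our contributions are the following.

- We derive the limit flow for every stable linear rule, with momentum allowed at both levels (Theorem 1).
- We characterize the attainable regularizers and find the optimal trade-off between memory and accuracy (Theorem 2).
- We prove an exponential separation in sample size between a designed rule and all standard rules (Theorem 3).
- For M-AVG, we locate up to a logarithm the value of $P(1-\mu)$ at which generalization begins in the same model (Theorem 4).

The idea behind Theorem 2, friction that depends on frequency, is known from thermostats in molecular dynamics [15]. The diagonal network model follows [16], and the adverse effect of depth on trace-flat solutions is discussed in [17].

Section II gives the algorithm and assumptions. Section III contains the results and proofs, and Section IV concludes.

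**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, and $\nabla_\Gamma$ is the gradient along a submanifold $\Gamma$. The letters $c,C$ denote positive constants that may change between lines.

## II. Algorithm and Model

We minimize a smooth nonconvex function $F$ under the following conditions.

**Assumption 1.**

- *Manifold of minimizers:* $\nabla F=0$ on a smooth embedded submanifold $\Gamma$. At each $\zeta\in\Gamma$, the Hessian $H(\zeta)$ is positive semidefinite and its kernel is the tangent space.
- *Unbiased estimate:* the mini-batch gradient $\nabla F(\theta;\xi)$ is unbiased. On compact sets it is bounded and Lipschitz in $\theta$, uniformly in $\xi$.
- *Label-type noise:* $\operatorname{Cov}\nabla F(\zeta;\xi)=\sigma^2H(\zeta)$ for $\zeta\in\Gamma$.

These conditions hold for least squares with fresh, bounded, centered label noise, on the set of interpolators where the Jacobian has full row rank.

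**Algorithm 1 (block momentum of order $m$).** All buffers start at zero. In round $i=0,1,\dots$:

1. Learner $j$ sets $\theta^j_0=\tilde\theta_i$. Using independent samples, for $k=0,\dots,K-1$ it computes
$$b^j_{k+1}=\beta b^j_k+(1-\beta)\nabla F(\theta^j_k;\xi^j_k),\qquad \theta^j_{k+1}=\theta^j_k-\eta b^j_{k+1}.$$
2. The server forms $\Delta_i=\frac1P\sum_j\theta^j_K-\tilde\theta_i$ and updates
$$v_{i+1}=\sum_{s=1}^m\mu_sv_{i+1-s}+\sum_{s=0}^m\gamma_s\Delta_{i-s},\qquad \tilde\theta_{i+1}=\tilde\theta_i+v_{i+1}.$$

Between rounds, the learner buffers may be kept, averaged or reset to zero.

We call $(\mu_s,\gamma_s)$ a *rule* and put $M(z)=1-\sum_s\mu_sz^{-s}$ and $N(z)=\sum_s\gamma_sz^{-s}$. A rule is *stable* if $N(1)>0$ and, for every $h\in(0,1)$, neither $M$ nor $(z-1)M+hN$ vanishes on $|z|\ge1$. Its gain is $c_*=N(1)/M(1)>0$, and its noise response is
$$S(h)=\frac1{2\pi}\int_{-\pi}^{\pi}\left|\frac{N}{(z-1)M+hN}\right|^2_{z=e^{\mathrm i\omega}}d\omega .$$

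Fix $\alpha>0$ and take $K=\lfloor\alpha/\eta\rfloor$, as in [12]. For a curvature $\lambda>0$, put
$$h=1-e^{-\alpha\lambda},\qquad \chi=\frac{1-e^{-2\alpha\lambda}}{2\alpha\lambda}.$$
Define $\varphi$ by $\varphi(0)=0$ and
$$\varphi'(\lambda)=1-\chi+\frac{\chi\,h(2-h)S(h)}{P}.\tag{1}$$

**Lemma 1.** *For a stable rule of order $m$, $S$ is a ratio of polynomials of degrees at most $m+1$ and $m+2$, whose denominator does not vanish on $(0,1)$. The function $\varphi$ is analytic near $[0,\infty)$, satisfies $\varphi'>0$ on $[0,\infty)$, and tends to infinity.*

*Proof.* $S$ is a fixed linear combination of the autocovariances of a stable autoregression of order $m+1$. These solve $m+2$ Yule–Walker equations whose coefficients are affine in $h$. The system is nonsingular. Indeed, a homogeneous solution gives a Toeplitz matrix $T=ATA^\top$, where $A$ is the stable companion matrix, so the solution is zero. Cramer's rule gives the first claim.

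For small $h$, we have $|(z-1)M+hN|\asymp|z-1|+h$ on the unit circle, so $S\asymp1/h$. Hence $hS$ is analytic and positive at $0$. The remaining claims follow from (1). ∎

The *standard rules* are
$$v_{i+1}=\mu v_i+\gamma\big((1+\mu')\Delta_i-\mu'\Delta_{i-1}\big),\qquad \mu\in[0,1),\ \ \gamma\in(0,1],\ \ \mu'\in\{0,\mu\}.$$
M-AVG has $\mu'=0$ and $\gamma=1$. K-AVG also has $\mu=0$, and SGD is K-AVG with $P=1$. The Nesterov rule of DiLoCo has $\mu'=\mu$. All these rules are stable, and the variance formula for an ARMA(2,1) process gives
$$hS(h)=\frac{\gamma\,\big(1+\mu+\gamma h\mu'(1+2\mu')\big)}{(1-\mu+\gamma h\mu')\,\big(2+2\mu-\gamma h(1+2\mu')\big)}.\tag{2}$$

## III. Main Results

### A. Convergence to a regularizing flow

**Theorem 1.** *Under Assumption 1, fix a stable rule, $\alpha$, $P$ and $\beta\in[0,1)$. Suppose that*
$$\dot\zeta=-\frac{c_*\alpha\sigma^2}{4}\nabla_\Gamma R(\zeta),\qquad R=\operatorname{tr}\varphi(H),\tag{3}$$
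*has a solution in $\Gamma$ on $[0,T]$. Put $\rho=\sqrt\eta\log^2(1/\eta)$. If $\tilde\theta_0\to\zeta(0)$ and $\operatorname{dist}(\tilde\theta_0,\Gamma)=O(\rho)$ as $\eta\to0$, then*
$$\max_{i\le T/\eta}\|\tilde\theta_i-\zeta(i\eta)\|\to0\quad\text{in probability.}$$
*With probability tending to one, all these iterates are within $O(\rho)$ of $\Gamma$.*

**Remark 1.** For K-AVG, (3) is the label-noise flow of [12]. The flow does not depend on $\beta$. By the last assertion, phases with different rules can be concatenated if the buffers are reset between them.

*Proof.* As in [12], we group rounds into windows. Put $\ell=\log(1/\eta)$, and let each window have $W=\lceil\eta^{-1/3}\rceil$ rounds. Let $\mathcal K\subset\Gamma$ be a compact neighborhood of the trajectory, and let $\pi$ be the nearest-point projection onto $\Gamma$. Constants may depend on everything except $\eta$. Each concentration bound below fails with probability $O(e^{-c\ell^2})$, so all of them hold together with probability tending to one.

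Write $\zeta=\pi(\tilde\theta)$, and let $\Pi$ be the tangent projection at $\zeta$. Call a state *good* if:

- $\zeta\in\mathcal K$ and $\|\tilde\theta-\zeta\|\le C_0\rho$;
- each stored $v$ and $\Delta$ has norm at most $\rho$ and tangential part at most $\ell\rho^2$;
- each learner buffer has norm at most $\ell$ and tangential part at most $\ell\rho$.

Choose $C_0\ge1$ so that the initial state is good. We analyze a window that starts in a good state, keeping $\zeta$, $\Pi$ and $H=H(\zeta)$ fixed.

*Step 1: expansion.* Consider one learner in one round. Let $\delta_k=\theta_k-\zeta$, and let $g_k$ be its stochastic gradient. Summing the buffer recursion gives
$$\delta_k=\delta_0-\eta\sum_{s<k}g_s+e_k,\qquad e_k=\frac{\eta\beta(b_k-b_0)}{1-\beta}.$$
Moreover,
$$g_s=H\delta_s+\nu_s+u_s+\tfrac12\nabla^3F[\delta_s,\delta_s]+O(\|\delta_s\|^3).$$
Here $\nu_s=\nabla F(\zeta;\xi_s)$, and $u_s=g_s-\nabla F(\theta_s)-\nu_s$ is a martingale difference of size $O(\|\delta_s\|)$. By the covariance assumption, $\Pi\nu_s=0$ almost surely.

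*Step 2: a linear process.* Run the same server rule with local steps $\bar\delta_{k+1}=(I-\eta H)\bar\delta_k-\eta\nu_k$, starting from the normal part of the true server state. This process stays in the normal space.

In an eigendirection with eigenvalue $\lambda>0$, the round's displacement is $-h_\eta\bar\delta_0$ plus noise, where $h_\eta=1-(1-\eta\lambda)^K=h+O(\eta)$. These values lie in a compact subset of $(0,1)$. By stability, the initial state is forgotten at a uniform geometric rate per round.

The noise part is a weighted sum of bounded independent vectors, and the squared weights sum to $O(\eta)$. By Hoeffding's inequality it is $O(\sqrt\eta\,\ell)$. Thus $\bar\delta=O(\rho)$ throughout the window, and the final linear state is $o(\rho)$.

*Step 3: comparison.* Stop when $\|\delta-\bar\delta\|$ first exceeds $\rho$. Until then $\delta=O(\rho)$ and $e_k=O(\eta\ell)$. Within each round, Azuma's inequality gives $\eta\sum_{s<k}u_s=O(\rho^2)$. Since $\eta K\le\alpha$, Gronwall's inequality yields
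$$\delta_k-\bar\delta_k=(I-\eta H)^k(\delta_0-\bar\delta_0)+O(\rho^2).$$
The difference of the two server states therefore obeys the linear server recursion, with initial value $O(\ell\rho^2)$ and input $O(\rho^2)$ per round. This recursion has bounded powers: it is stable in normal directions, and in tangent directions it sums a geometrically decaying velocity. Hence $\delta-\bar\delta=O(W\rho^2)=o(\rho)$, and stopping never occurs.

*Step 4: tangential motion.* We have $\Pi g_s=O(\rho)$, so $\Pi e_K=O(\eta\ell\rho)$. Therefore
$$\Pi\Delta_i=-\frac\eta P\sum_{j,k}\Pi\Big(\tfrac12\nabla^3F[\bar\delta^j_k,\bar\delta^j_k]+u^j_k\Big)+O(W\rho^3)=O(\rho^2).$$
At the end of the window, the server buffers are $o(\rho)$. Their tangential parts are $O(\rho^2)$, because $M$ is stable. The learner buffers are $O(1)$, with tangential parts $O(\rho)$.

The new base point is $\zeta^+=\zeta+\Pi(\tilde\theta-\zeta)+O(\rho^2)$, so the tangent projection changes by $O(W\rho^2)$. The final state is thus good whenever $\zeta^+\in\mathcal K$.

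Summing the server recursion over the window gives $M(1)\sum\Pi v=N(1)\sum\Pi\Delta+O(\ell\rho^2)$. By Azuma's inequality, the terms $u$ contribute $O(\sqrt W\rho^2)$ in total. Hence
$$\zeta^+-\zeta=Y+O(\sqrt W\rho^2+W^2\rho^3),\qquad Y=-\frac{c_*\eta}{2P}\sum_{i,j,k}\Pi\nabla^3F[\bar\delta,\bar\delta].$$
The error term is $o(W\eta)$.

*Step 5: the mean of $Y$.* The stationary covariance of the linear process is diagonal in an eigenbasis of $H$. Put $V=\eta\sigma^2/2$. The following variances hold up to $O(\eta^2)$.

The averaged noise of one round has variance $Vh(2-h)/P$. The synchronized iterate therefore has variance $Vr$, where $r=h(2-h)S(h)/P$. After $k$ local steps, a learner has variance $V(1+(r-1)e^{-2\eta k\lambda})$. The average of this over $k$ is $V\varphi'(\lambda)$.

Differentiating $H\Pi=0$ along $\Gamma$ gives $\Pi(\partial H)\Pi=0$. Consequently $\Pi\nabla^3F[\varphi'(H)(I-\Pi)]=\nabla_\Gamma R$. The initial transient contributes $O(\rho^2)$ to the mean. Conditionally on the start of the window,
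$$\mathbb EY=-W\eta\,\frac{c_*\alpha\sigma^2}4\nabla_\Gamma R(\zeta)+o(W\eta),\qquad \mathbb E\|Y\|^2=O(W^2\rho^4).$$

Thus the base points follow an Euler scheme for (3) with step $W\eta$. Over $O(1/(W\eta))$ windows, the martingale errors have total variance $O(W\rho^4/\eta)\to0$. Apply Doob's and Gronwall's inequalities, stopped at the first state that is not good. They show that the base points converge uniformly to the solution, and in particular remain in $\mathcal K$. ∎

### B. Universality of block momentum

By Lemma 1, every stable rule gives an increasing $\varphi$. We now show that, up to approximation, this is the only restriction. A positive factor in $\varphi$ only rescales time. Let $\mathcal W$ be the class of functions $\psi:[0,L]\to[1,2]$ with Lipschitz constant at most $1/L$.

**Theorem 2.** *Fix $\alpha$, $P$ and $L>0$.*

*(a) For every continuous $\psi:[0,L]\to(0,\infty)$ and every $\vartheta>0$, there are a stable rule with $N\equiv1$ and a constant $c>0$ such that*
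$$(1-\vartheta)\psi\le c\varphi'\le(1+\vartheta)\psi\quad\text{on }[0,L].$$
*Hence the uniform closure of the attainable profiles $c\varphi'$ is exactly the set of nonnegative continuous functions.*

*(b) For $m\ge1$, with the infimum taken over $c>0$ and all stable rules of order $m$,*
$$\frac1{\pi(2m+9)}\ \le\ \sup_{\psi\in\mathcal W}\ \inf\ \|c\varphi'-\psi\|_\infty\ \le\ \frac{C(\alpha L)}m .$$

**Remark 2.** The rule in (a) differs from M-AVG only in replacing $\mu v_i$ by $\sum_s\mu_sv_{i+1-s}$. It needs no extra gradients or messages per round. When the momentum is near one, a direction of curvature $\lambda$ oscillates at the frequency $\omega$ with $2-2\cos\omega=h$. The coefficients $\mu_s$ set the friction at each frequency, and thereby the variance at each curvature.

*Proof.* *Construction.* Let $f$ be a polynomial of degree less than $m$ that is positive on $[0,4]$. Write $\tau=2-2\cos\omega$ and expand
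$$f(\tau)\sin\omega=\sum_{s=1}^mc_s\sin s\omega .$$
For small $\epsilon>0$, choose $N\equiv1$ and
$$\mu_s=\mathbf 1_{\{s=1\}}-\epsilon\sum_{r\ge s}c_r .$$
Then
$$Q(z):=(z-1)M(z)=z-2+z^{-1}+\epsilon\sum_sc_s(1-z^{-s}).$$
On the unit circle,
$$Q=-\tau+O(\epsilon),\qquad \operatorname{Im}Q=\epsilon f(\tau)\sin\omega.\tag{4}$$

*Stability.* By (4), a zero of $h+Q$ or $M$ on the circle must be $\pm1$. But $h+Q(1)=h$, $M(1)=\epsilon f(0)$ and $Q(-1)=-4+O(\epsilon)$. So there is no such zero when $\epsilon$ is small.

The same holds along the homotopy $(1-t)f+t$, $t\in[0,1]$. The polynomials $z^m(h+Q)$ and $z^mM$ are monic, so their numbers of roots in the unit disc stay constant. At $t=1$ the rule is M-AVG with $\mu=1-\epsilon$, which is stable. Hence our rule is stable.

*An exact identity.* By stability, $1/(h+Q)=\sum_{s\ge1}a_sz^{-s}$ with real, geometrically decaying coefficients. Taking imaginary parts in this expansion gives
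$$\frac{\epsilon f(\tau)}{|h+Q|^2}=\sum_sa_s\frac{\sin s\omega}{\sin\omega}.$$
The mean of $\sin s\omega/\sin\omega$ is $1$ for odd $s$ and $0$ for even $s$. Let $\mathbb E_h$ denote expectation over $\omega$ with density proportional to $|h+Q|^{-2}$. Averaging over the circle, we obtain
$$\epsilon\,S(h)\,\mathbb E_hf(\tau)=\sum_{s\text{ odd}}a_s=\frac12\left(\frac1h-\frac1{h+Q(-1)}\right).\tag{5}$$

In particular, $1/S(h)=O(\epsilon)$ uniformly in $h\in(0,1)$. By (4),
$$\mathbb E_h(\tau-h)^2\le2\,\mathbb E_h|h+Q|^2+O(\epsilon^2)=\frac2{S(h)}+O(\epsilon^2)=O(\epsilon).$$
Thus $\mathbb E_hf(\tau)\to f(h)$ uniformly as $\epsilon\to0$. Substituting (5) into (1) gives, uniformly in $\lambda$,
$$\epsilon P\varphi'(\lambda)\longrightarrow\frac{2\chi(2-h)}{(4-h)f(h)}.$$

*Approximation.* Define
$$f_*(h)=\frac{2\chi(2-h)}{(4-h)\psi(\lambda)}\quad\text{for }0\le h\le1-e^{-\alpha L},$$
and extend it continuously to $[0,4]$ by a constant. This function is positive. Approximating it by a polynomial $f$ and then taking $\epsilon$ small proves (a).

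For $\psi\in\mathcal W$, the function $f_*$ has a Lipschitz constant and a positive lower bound that depend only on $\alpha L$. Jackson's theorem gives $\|f-f_*\|_\infty\le C/m$. This proves the upper bound in (b) for large $m$. Small $m$ is covered by enlarging $C$.

*Lower bound.* Fix a stable rule of order $m$ and a level $a$. The sign of $\varphi'-a$ is the sign of
$$U(h)+2(a-1)\log(1-h),\qquad U=h(2-h)\Big(\frac{h(2-h)S}P-1\Big).$$
By Lemma 1, the derivative of this expression is rational, with a numerator of degree at most $2m+7$. By Rolle's theorem, $\varphi'-a$ changes sign at most $2m+8$ times.

Now put $k=2m+9$ and $\psi(\lambda)=\frac32+\frac1{\pi k}\cos(\pi k\lambda/L)$, which belongs to $\mathcal W$. An error below $1/(\pi k)$ would force $k$ sign changes of $c\varphi'-\frac32$, a contradiction. ∎

### C. Comparison with K-AVG and M-AVG

We next show that the additional regularizers change what can be learned. Fix a depth $D\ge3$, and put
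$$p=2-\frac2D\in(1,2),\qquad q=\frac p{p-1}>2.$$
The diagonal network has parameters $\theta=(\theta^+,\theta^-)\in\mathbb R^{2d}$ and predictor $w=(\theta^+)^D-(\theta^-)^D$, with powers taken entrywise.

Let $X\in\mathbb R^{n\times d}$ be a Gaussian design with normalized columns, so that the columns $x_j$ are independent and uniform on the unit sphere. The teacher uses one unknown feature. By symmetry, take $w^*=(1,0,\dots,0)$, so the label vector is $y=x_1$. We train with label noise on
$$F(\theta)=\frac{\|Xw-y\|^2}{2D^2},\qquad \Gamma=\{\theta>0:\ Xw=y\}.$$
Assumption 1 holds. The nonzero eigenvalues of $H$ are the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of
$$G=\sum_js_jx_jx_j^\top,\qquad s_j=(\theta_j^+)^{2D-2}+(\theta_j^-)^{2D-2}\ge|w_j|^p.$$

**Lemma 2.** *For every stable rule and every start on $\Gamma$, the flow (3) exists for all time and converges in the closure of $\Gamma$. At the limit, $s_j=|w_j|^p$, and $w$ minimizes*
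$$\Phi(w')=\sum_jg_j|w'_j|^p\quad\text{subject to }Xw'=y,$$
*where the weights $g_j=x_j^\top\varphi'(G)x_j>0$ are evaluated at the limit. Consequently there is a vector $\nu$ with*
$$w_j=\operatorname{sgn}(x_j^\top\nu)\big(|x_j^\top\nu|/g_j\big)^{q-1},\qquad y^\top\nu=\Phi(w).\tag{6}$$

*Proof.* The trajectory is bounded, since $R$ is coercive and decreases. In the variables $u=\theta^D\in\mathbb R^{2d}$, after rescaling time, the flow is
$$\dot u=-\operatorname{diag}(u^p)\big(\nabla_uR-[X,-X]^\top\nu(t)\big).$$
For a feasible $u^\circ\ge0$, consider the usual Bregman function of a mirror flow,
$$V(u)=\sum_l\Big(\frac{u_l^{2-p}}{2-p}+\frac{u_l^\circ u_l^{1-p}}{p-1}\Big)\ge0 .$$
It satisfies $\dot V=\langle\nabla_uR,u^\circ-u\rangle$, which is bounded. Taking $u^\circ=u(0)>0$ shows that no coordinate reaches zero in finite time. So the flow is global.

We use the Kurdyka–Łojasiewicz inequality on submanifolds [18]. Let $f>0$ be a differentiable function on a bounded submanifold, both definable in an o-minimal structure. Then there is a bounded increasing $C^1$ function $\Xi$ such that $\|\nabla(\Xi\circ f)\|\ge1$ wherever $f$ is small enough.

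Here $\Gamma$ is semialgebraic, and $\operatorname{tr}\varphi(G(\theta))$ is analytic on $\mathbb R^{2d}$ by Lemma 1. The inequality therefore applies to $f=R-\lim_tR(\theta(t))$, on a bounded part of $\Gamma\cap\{f>0\}$. Unless the trajectory is stationary, it gives $\|\dot\theta\|\le-\frac d{dt}\Xi(f)$ for large $t$. So the trajectory has finite length and converges.

At the limit, $\langle\nabla_uR,u^\circ-u\rangle\ge0$ for every feasible $u^\circ$, since otherwise $V\to-\infty$. This is the optimality condition for the convex function $\sum_jg_j((u_j^+)^p+(u_j^-)^p)$. Its minimizer has $u_j^+u_j^-=0$, and (6) is the Lagrange condition. ∎

Let $w^0$ be the interpolator of least $\ell_p$ norm, and let $T_0=\|w^0\|_p^p$. With $m_q=\mathbb E|x_2^\top y|^q\asymp n^{-q/2}$, put
$$\lambda_0=\frac{(dm_q)^{1-p}}{n+q}.$$
Call a point of $\Gamma$ *SGD-trained* if $\operatorname{tr}G\le T_0+\lambda_0/n$. SGD has $\varphi'\equiv1$, so by Lemma 2 its flow reaches such a point from every start.

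Call a positive function $\psi$ *$\Lambda$-tame* if $|\lambda\psi'(\lambda)|\le\Lambda\psi(\lambda)$ for all $\lambda>0$. The functions $\chi$, $1-\chi$, $2-h$ and the factors in (2) are tame with absolute constants. Hence $\varphi'$ is tame with one absolute constant for all standard rules, all $\alpha$ and all $P$.

**Theorem 3.** *Fix $D\ge3$ and $\Lambda$. There is $c_0=c_0(D)>0$ with the following property. Let $d\to\infty$ with $n/\log d\to\infty$ and $n\le d^{c_0}$. With probability tending to one, the following hold for every SGD-trained start.*

*(a) For every stable rule with $\Lambda$-tame $\varphi'$, we have $\sup_t\|w(t)\|=o(1)$. In particular, every tuning of a standard rule has error $\|w(t)-w^*\|=1-o(1)$ at all times.*

*(b) For every $\alpha$ and $P$, there is a stable rule, depending only on $(n,d,D,\alpha,P)$, for which $\lim_{t\to\infty}\|w(t)-w^*\|\le1/d$.*

**Remark 3.** By Theorem 1, these conclusions transfer to Algorithm 1 on any fixed horizon as $\eta\to0$. The proof of (a) also covers explicit minimization of $\operatorname{tr}G^s$ for fixed $s>0$, or of $\log\det(G+aI)$ for any $a\ge0$.

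The reason for (b) is that the Hessian at the dense interpolator $w^0$ has one outlying eigenvalue, in the direction of $y$. A regularizer that stops charging for this eigenvalue makes the true feature almost free.

We first prove two lemmas. Below, constants depend only on $D$ and $\Lambda$, and $\varepsilon=n^{C_1}d^{-1/2}$ for a large $C_1=C_1(D)$. Define
$$\Omega(a)=\frac1{1-\min\{a^2,1/2\}},\qquad \mathcal U=\{U=U^\top:\ \|U\|_F\le1,\ |\operatorname{tr}U|\le1\}.$$
For a unit vector $e$, and a vector $v$ that is either a unit vector or zero, put
$$\hat w_j=\operatorname{sgn}(x_j^\top e)\big(|x_j^\top e|\,\Omega(x_j^\top v)\big)^{q-1}.$$

**Lemma 3.** *With probability tending to one, $\max_{i\ne j}|x_i^\top x_j|=o(1)$, and uniformly in $e$, $v$ and $U\in\mathcal U$,*
$$\sum_{j\ge2}\hat w_jx_j=a_1\big(e+O(\delta)\big),\qquad \sum_{j\ge2}|\hat w_j|^px_jx_j^\top=a_2\big(I+q'ee^\top+O(\delta)\big),\tag{7}$$
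$$\sum_j|x_j^\top e|^q\,|x_j^\top Ux_j|^q\le C\,dm_q\,n^{-q}.\tag{8}$$
*For $v=0$, we have $a_1=dm_q$, $a_2=dm_q/(n+q)$, $q'=q$ and $\delta=\varepsilon$. For unit $v$, we have $a_1,a_2>0$, $q'=q+o(1)$ and $\delta=\varepsilon+\|v-e\|/n$.*

*Proof.* The first claim follows from the spherical tail bound and a union bound.

Tested against unit vectors, the summands in (7) and (8) are bounded and Lipschitz in $O(n^2)$ bounded parameters. By Hoeffding's inequality on a $1/d$-net, each sum is uniformly within $O(n\sqrt{d\log d})$ of its mean. This error is absorbed by $\varepsilon$ in (7), and by the right side of (8) when $c_0$ is small. It remains to compute the means.

Write $x=g/\|g\|$ with $g$ standard Gaussian. Since $x$ and $\|g\|$ are independent, $\mathbb E|x^\top Ux|^s\le C_sn^{-s}$ for $U\in\mathcal U$. The Cauchy–Schwarz inequality then gives (8).

For $v=0$ or $v=e$, rotational symmetry gives the form (7). Under the weight $|x^\top e|^q$, the variable $(x^\top e)^2$ has law $\mathrm{Beta}(\frac{q+1}2,\frac{n-1}2)$, with mean $(q+1)/(n+q)$. This gives the constants for $v=0$. For $v=e$, they change by relative $O(1/n)$.

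Finally, replacing $e$ by $v$ inside $\Omega$ changes its powers by at most $C|x^\top(v-e)||x^\top(v+e)|$. By Hölder's inequality, the means change by relative $O(\|v-e\|/n)$. ∎

The point $w^0$ satisfies (6) with all $g_j=1$ and some multiplier $\nu^0$. Apply (7) with $v=0$ and $e=\nu^0/\|\nu^0\|$, absorbing the term $j=1$ in the error. The constraint $Xw^0=y$ gives $e=y+O(\varepsilon)$ and
$$\|\nu^0\|,\ T_0=(1+O(\varepsilon))(n+q)\lambda_0,\qquad G^0:=\sum_j|w_j^0|^px_jx_j^\top=\lambda_0\big(I+qyy^\top+O(\varepsilon)\big).\tag{9}$$
Thus $T_0\asymp d^{1-p}n^{p/2}$. Since $1<p<2$, we can choose $c_0$ so small that $n\varepsilon$, $n\varepsilon^2/T_0$ and $nT_0^{1/(3p)}$ all tend to zero.

At any interpolator, write
$$s_j=|w_j^0|^p+l_j+B_j,\qquad l_j=p\,(x_j^\top\nu^0)(w_j-w_j^0).$$
Convexity gives $B_j\ge0$, and feasibility gives $\sum_jl_j=0$. Hence $B:=\sum_jB_j=\operatorname{tr}G-T_0$. For an index set $J$, write $B_J=\sum_{j\in J}B_j$.

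**Lemma 4.** *Uniformly over interpolators, index sets $J$ and $U\in\mathcal U$,*
$$\Big|\sum_{j\in J}l_j\,x_j^\top Ux_j\Big|\le o(1)\,(\lambda_0+B_J).$$

*Proof.* By Hölder's inequality, (8) and (9), the left side is at most $Cn^{-1}T_0^{1/q}\|(w-w^0)_J\|_p$. For each $t>0$, homogeneity and strict convexity of $|\cdot|^p$ give a constant $C_t$ with
$$|w_j-w^0_j|^p\le t|w_j^0|^p+C_tB_j.$$
The left side is therefore at most
$$C\lambda_0(t+C_tB_J/T_0)^{1/p}\le Ct^{1/p}\lambda_0+C_t'B_J/n.$$
Let $n\to\infty$ and then $t\to0$. ∎

*Proof of Theorem 3.* Write $G=G^0+E_B+E_l$, where $E_B=\sum_jB_jx_jx_j^\top$ and $E_l=\sum_jl_jx_jx_j^\top$. The matrix $E_B$ is positive semidefinite with trace $B$. The matrix $E_l$ has trace zero, so Lemma 4 gives $\|E_l\|_F\le o(1)(\lambda_0+B)$. In particular, $G=G^0+o(\lambda_0)$ at the start.

**Part (a).** Normalize $\varphi'(\lambda_0)=1$. On $[\lambda_0/2,(q+2)\lambda_0]$, tameness gives $c\le\varphi'\le C$ and $|\varphi''|\le C/\lambda_0$. If $B\le\lambda_0/2$, the spectrum stays in this interval along the segment from $G^0$ to $G$. Taylor's formula gives
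$$R-\operatorname{tr}\varphi(G^0)=\operatorname{tr}\big[\varphi'(G^0)(E_B+E_l)\big]+O\big(\|E_B+E_l\|_F^2/\lambda_0\big).$$

By (9), $\varphi'(G^0)$ is the identity plus a bounded rank-one matrix plus $O(\varepsilon)$. Its pairing with the traceless matrix $E_l$ is therefore $o(\lambda_0)$. Hence
$$cB-\frac{CB^2}{\lambda_0}-o(\lambda_0)\ \le\ R-\operatorname{tr}\varphi(G^0)\ \le\ CB+o(\lambda_0).$$
For a small constant $c_1$, every point with $B=c_1\lambda_0$ thus has a larger value of $R$ than the start. The flow never reaches such a point. So $\|w\|^p\le\operatorname{tr}G\le2T_0\to0$ at all times.

**Part (b).** Put $\vartheta=d^{-10}$ and $L=1/\vartheta$. Let $\psi$ be the piecewise linear function through the points
$$(0,1),\quad(1.5\lambda_0,1),\quad(1.75\lambda_0,16n),\quad(2\lambda_0,1),\quad(2.5\lambda_0,\vartheta),\quad(L,\vartheta),$$
and let $\Psi(\lambda)=\int_0^\lambda\psi$. By Theorem 2, choose a rule with $|\varphi'/\psi-1|\le\vartheta$ on $[0,L]$, after rescaling. Initially $R=O(T_0)<\varphi(L)$, so the spectrum always stays below $L$.

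*Step 1: the outlier persists.* The start has one eigenvalue $(q+1+o(1))\lambda_0$, and all others are $(1+o(1))\lambda_0$. While $\lambda_1\ge2.5\lambda_0$, the decrease of $R$ implies
$$\sum_{i\ge2}\Psi(\lambda_i)\le T_0-(q+1)\lambda_0+o(\lambda_0).$$
Since $\Psi(2\lambda_0)\ge4n\lambda_0>T_0$, we get $\lambda_2<2\lambda_0$. On $[0,2\lambda_0]$ we have $\Psi(\lambda)\ge\lambda$, so
$$\operatorname{tr}G-\lambda_1\le T_0-(q+1)\lambda_0+o(\lambda_0).\tag{10}$$
As $\operatorname{tr}G\ge T_0$, it follows that $\lambda_1\ge(q+1-o(1))\lambda_0>2.5\lambda_0$. By continuity, (10) holds at all times and at the limit. The top eigenvalue is always simple, so its unit eigenvector $v$ varies continuously.

*Step 2: the outlier stays aligned with $y$.* Let $t_j=(x_j^\top v)^2$, let $j_0$ maximize $t_j$, and put $J=\{j:j\ne j_0\}$. The columns are nearly orthogonal, so $t_j\le0.6$ on $J$. The left side of (10) equals $\sum_js_j(1-t_j)$. Hence $\sum_Js_j\le3T_0$. There are two cases.

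*Case I: $\lambda_1\le T_0^{1/3}$.* Then $|l_{j_0}|\le CT_0^{1+1/(3p)}=o(\lambda_0)$. Substitute $\operatorname{tr}G=T_0+B$ and $\lambda_1=v^\top(G^0+E_B+E_l)v$ into (10). By (9) and Lemma 4,
$$0.4B_J+q\lambda_0(1-t_1)\le o(1)(\lambda_0+B_J).$$
Therefore $B_J=o(\lambda_0)$, $t_1=1-o(1)$ and $j_0=1$. Moreover $G=G^0+B_1yy^\top+o(\lambda_0)$, so $\lambda_2\le(1+o(1))\lambda_0$.

*Case II: $\lambda_1>T_0^{1/3}$.* Project the equation $Gv=\lambda_1v$ onto the orthogonal complement of $x_{j_0}$. This gives
$$1-t_{j_0}\le\Big(\frac1{\lambda_1}\sum_Js_j\Big)^2\le3T_0^{1/3}\sum_Js_j.\tag{11}$$

In both cases $t_{j_0}=1-o(1)$. By near-orthogonality and continuity, $j_0$ cannot change. The start is in Case I, so $j_0=1$ at all times and at the limit. Also $t_j=o(1)$ for all $j\ge2$.

*Step 3: the limit.* Put $Z=\sum_{j\ge2}|w_j|^p$ at the limit. The weights in Lemma 2 satisfy $g_j\ge1/2$ for $j\ge2$, and $g_1\le2\vartheta+Cn(1-t_1)$. Since $\Phi(w)\le\Phi(w^*)=g_1$,
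$$Z\le4\vartheta+Cn(1-t_1).\tag{12}$$
Also $\sum_{j\ge2}w_jx_j=(1-w_1)y$, so the definition of $T_0$ gives
$$Z\ge|1-w_1|^p\,T_0.\tag{13}$$

Suppose that the limit is in Case I. Then $\varphi'(G)=I-vv^\top+O(\vartheta)$. By (6), with $e=\nu/\|\nu\|$,
$$w_j=\|\nu\|^{q-1}\hat w_j\,(1+O(\vartheta))\quad\text{for }j\ge2.$$
Choose the sign of $v$ so that $v^\top y>0$. The first identity in (7), together with $y^\top\nu>0$, gives $y=e+O(\delta)$. The second then shows that $G$ is a positive multiple of $I+q''yy^\top+O(\delta)$, with $q''\ge q'$. Hence $v=y+O(\delta)$.

It follows that $\|v-e\|\le C(\varepsilon+\|v-e\|/n)$. So $\delta=O(\varepsilon)$ and $1-t_1=O(\varepsilon^2)$. Now (12) gives $Z=o(T_0)$. This contradicts (13), because $|w_1|^p\le\lambda_1=o(1)$.

The limit is therefore in Case II. By (11) and (12), $Z\le4\vartheta+o(1)Z$, so $Z\le5\vartheta$. Finally, by (13),
$$\|w-w^*\|^p\le Z(1+1/T_0)\le d^{-p}.\qquad∎$$

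### D. Tuning guidelines

We return to M-AVG and put $\kappa=P(1-\mu)$. Formulas (1) and (2) give
$$\varphi'=1-\chi+\frac{\chi}{\kappa}\Big(1-\frac{\mu h}{2+2\mu-h}\Big).\tag{14}$$
The last bracket lies in $[1-h/3,1]$. Also $\chi$ is decreasing, with $(1+2\alpha\lambda)^{-1}\le\chi\le(1+\alpha\lambda)^{-1}$. Two guidelines follow.

- **With more learners, increase $\mu$.** Up to a factor $3/2$, the profile depends on $P$ and $\mu$ only through $\kappa$. The choice $\mu=1-1/P$ used with BMUF [2] gives $5/6\le\varphi'\le1$ for every $\alpha$. It therefore nearly reproduces the regularizer of sequential SGD.
- **To go beyond SGD, take $1-\mu\ll1/P$.** For $\kappa\le1$,
$$\frac1{3(1+\alpha\lambda)}\le\kappa\varphi'(\lambda)\le\frac1{1+\alpha\lambda}+\kappa.\tag{15}$$
For small $\kappa$, large eigenvalues are thus charged much less than under the trace.

The next theorem shows how small $\kappa$ must be in the model of Section III-C.

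**Theorem 4.** *Let $d\to\infty$ with $n/\log d\to\infty$ and $n=o(d^{2/q})$. Put $\kappa_*=d^{1-p}n^{p/2}$ and $k=\lfloor cn/\log d\rfloor$. With probability tending to one, for every start on $\Gamma$ and all $P$ and $\mu$, the limit $w$ of the M-AVG flow satisfies the following.*

*(a) For every $\alpha$, we have $|w_1|^p\le C\kappa_*/\min\{1,\kappa\}$.*

*(b) If $\kappa\le1$ and $\alpha=\min\{\kappa^{-q},(k/40)^p\}$, then*
$$\|w-w^*\|^p\le C(\log d)^{p/2}\,\frac{\max\{\kappa,k^{1-p}\}}{\kappa_*}.$$

*Proof.* We use two standard properties of Gaussian designs, both holding with probability tending to one [19]. First, $XX^\top\succeq c(d/n)I$. Second, $\frac12\|u\|^2\le\|Xu\|^2\le2\|u\|^2$ for all $k$-sparse $u$.

(a) By the first property, the least-norm interpolator has Euclidean norm $O(\sqrt{n/d})$. Hölder's inequality then gives $T_0\le C\kappa_*$. By Lemma 2,
$$\lambda_1\varphi'(\lambda_1)\le\operatorname{tr}G\varphi'(G)=\Phi(w)\le\Phi(w^0)\le T_0\max_{\lambda\le\lambda_1}\varphi'(\lambda).$$
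If $\kappa\ge1$, then (14) is within a factor $3/2$ of a nondecreasing function. If $\kappa<1$, it lies in $[2/3,1/\kappa]$. In both cases $|w_1|^p\le\lambda_1\le\frac32T_0/\min\{1,\kappa\}$.

(b) Since $y=x_1$, (6) gives $\Phi(w)=g_1w_1^{p-1}$ with $0<w_1\le1$. Put $r(A)=\operatorname{tr}A(I+A)^{-1}$, which is monotone on positive semidefinite matrices. By (15) and $G\succeq w_1^px_1x_1^\top$,
$$\tfrac13r(\alpha G)\le\alpha\kappa\,\Phi(w)\le\alpha\kappa+\frac{\alpha w_1^{p-1}}{1+\alpha w_1^p}\le2\alpha^{1/p}.$$

Let $t_j=\min\{1,\alpha|w_j|^p\}$, scaled down if necessary so that $\sum_jt_j\le k$. The vector $t$ is a convex combination of indicators of sets of size at most $k$. Hence $\|\sum_jt_jx_jx_j^\top\|\le2$, and $r(\alpha G)\ge\frac13\sum_jt_j$. Since $18\alpha^{1/p}<k/2$, no scaling was needed, and
$$\sum_j\min\{1,\alpha|w_j|^p\}\le18\alpha^{1/p}.$$

Thus the set $A=\{1\}\cup\{j:\alpha|w_j|^p>1\}$ has at most $k$ elements. The error $u=w-w^*$ satisfies $Xu=0$ and $\|u_{A^c}\|_p^p\le18\alpha^{-1/q}$. Split $u_{A^c}$ into blocks of $k$ entries in order of decreasing magnitude. The second property gives
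$$\|u\|\le C\big(\|u_{A^c}\|+\|u_{A^c}\|_1/\sqrt k\big)\le Cd^{1/q}k^{-1/2}\|u_{A^c}\|_p .$$
Substituting the value of $\alpha$ completes the proof. ∎

By (a), K-AVG fails for every $\alpha$ and $P$ throughout this range of $n$. Now suppose that
$$d^{(D-2)/(2D-3)}\log d\ \ll\ n\ \ll\ d^{(D-2)/(D-1)}.$$
Then M-AVG fails if $P(1-\mu)\gg\kappa_*$. With the stated $\alpha$, it succeeds if $P(1-\mu)\ll\kappa_*/\log d$. At depth three, K-AVG thus needs order $d^{1/2}$ samples, tuned M-AVG succeeds with about $d^{1/3}$, and the rule of Theorem 3 succeeds with about $\log d$.

## IV. Conclusions

In the small step size limit, a fixed momentum at the learner level does not affect which minimizer is selected. Momentum at the meta level can implement any increasing spectral regularizer, and this freedom can reduce the sample size exponentially. For M-AVG, the number of learners and the momentum act through $P(1-\mu)$. This agrees with the observation in [4] that the best momentum grows with $P$.

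The results concern label-type noise, with $\eta\to0$ after the problem and the rule are fixed. The separation uses a one-feature teacher and a rule whose order depends on $d$ and may be large. We have run no experiments. Guarantees at practical step sizes, and the exact sample complexity of low-order rules, remain open.

## References

[1] F. Zhou and G. Cong. On the convergence properties of a K-step averaging stochastic gradient descent algorithm for nonconvex optimization. IJCAI, 2018.

[2] K. Chen and Q. Huo. Scalable training of deep learning machines by incremental block training with intra-block parallel optimization and blockwise model-update filtering. ICASSP, 2016.

[3] J. Wang, V. Tantia, N. Ballas and M. Rabbat. SlowMo: Improving communication-efficient distributed SGD with slow momentum. ICLR, 2020.

[4] G. Cong and T. Liu. Accelerate distributed stochastic descent for nonconvex optimization with momentum. arXiv:2110.00625, 2021.

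[5] A. Douillard et al. DiLoCo: Distributed low-communication training of language models. arXiv:2311.08105, 2023.

[6] A. Khaled, S. Kale, A. Douillard, C. Jin, R. Fergus and M. Zaheer. Understanding outer optimizers in Local SGD: Learning rates, momentum, and acceleration. arXiv:2509.10439, 2025.

[7] N. Sharma et al. Understanding stability of outer Nesterov momentum on stochastic pseudo-gradients. arXiv:2610.22623, 2026.

[8] G. Blanc, N. Gupta, G. Valiant and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.

[9] A. Damian, T. Ma and J. D. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.

[10] Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.

[11] R. Wang, S. Malladi, T. Wang, K. Lyu and Z. Li. The marginal value of momentum for small learning rate SGD. ICLR, 2024.

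[12] X. Gu, K. Lyu, L. Huang and S. Arora. Why (and when) does Local SGD generalize better than SGD? ICLR, 2023.

[13] X. Li, H. Wen and K. Lyu. Adam reduces a unique form of sharpness: Theoretical insights near the minimizer manifold. arXiv:2511.02773, 2025.

[14] B. Tahmasebi, A. Soleymani, D. Bahri, S. Jegelka and P. Jaillet. A universal class of sharpness-aware minimization algorithms. ICML, 2024.

[15] M. Ceriotti, G. Bussi and M. Parrinello. Colored-noise thermostats à la carte. *J. Chem. Theory Comput.*, 6:1170–1180, 2010.

[16] B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.

[17] L. Ding, D. Drusvyatskiy, M. Fazel and Z. Harchaoui. Flat minima generalize for low-rank matrix recovery. arXiv:2203.03756, 2022.

[18] J. Bolte, A. Daniilidis, A. Lewis and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 18:556–572, 2007.

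[19] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*, Chapter 9. Birkhäuser, 2013.
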